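# Nonsmooth Matrix Valued Functions via Hermite Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an even function $g$, Sun and Sun showed that the matrix valued function $A\mapsto g(\sqrt{AA^T})$ inherits continuity, Lipschitz continuity, three kinds of differentiability and semismoothness from $g$, with $\gamma$-order semismoothness becoming $\min\{1,\gamma\}$-order semismoothness. We give a short, self-contained proof of their whole theorem. The scalar function is written as a polynomial, plus a difference of absolute values of two polynomials vanishing on the spectrum, plus a remainder vanishing there to first order. One elementary inequality for the Frobenius norm then controls the nonsmooth terms. No eigenvector perturbation theory, differentiation of spectral projections or formula for the derivative of a matrix function is needed.

**Keywords:** matrix valued function, singular values, strong semismoothness, Hermite interpolation, Fischer-Burmeister function

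**AMS subject classifications:** 90C33, 90C22, 49J52, 15A16

## 1 Introduction

Write $\mathcal M_{n,m}$ for the real $n\times m$ matrices, where $n\le m$, and $\mathcal S^N$ for the real symmetric matrices of order $N$. Both spaces carry the Frobenius norm $\|\cdot\|$. If $f:\Re\to\Re$ and $X=Q\,\mathrm{diag}(\lambda_1,\dots,\lambda_N)Q^T$ with $Q$ orthogonal, put
$$f(X):=Q\,\mathrm{diag}(f(\lambda_1),\dots,f(\lambda_N))\,Q^T .$$
This operation is linear in $f$, respects composition, and has its usual meaning for polynomials. Moreover, $\|f(X)\|^2=\sum_i f(\lambda_i)^2$. The choice $f(t)=|t|$ defines $|X|$, and $|tX|=t|X|$ for $t\ge0$.

For an even function $g:\Re\to\Re$, set $\bar g(t):=g(\sqrt{|t|})$, so that $g(t)=\bar g(t^2)$. If $A\in\mathcal M_{n,m}$ has the singular value decomposition $A=U[\mathrm{diag}(\sigma_1,\dots,\sigma_n)\ \ 0]V^T$, define
$$G(A):=U\,\mathrm{diag}(g(\sigma_1),\dots,g(\sigma_n))\,U^T=\bar g(AA^T). \tag{1}$$
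Sun and Sun [15, Thm. 3.4] proved that eight properties pass from $g$ to $G$. Their motivating case, published in [16], is the strong semismoothness of the matrix valued Fischer-Burmeister function
$$\Phi(X,Y):=X+Y-\sqrt{X^2+Y^2},\qquad X,Y\in\mathcal S^n. \tag{2}$$

The proof in [15] embeds $A$ in a symmetric matrix and then quotes the corresponding results of Chen, Qi and Tseng [6], which extend the analysis of $|X|$ in [14]. The difficulty lies in those results. Their proofs use perturbation theory for eigenvectors, including a lemma of Chen and Tseng [7], and an entrywise analysis of the divided difference formula for the derivative. Shapiro [13] also proved that semismoothness is inherited in the symmetric case; we have seen only the abstract of that paper and make no detailed comparison with it. Ding, Sun, Sun and Toh [9] treat the larger class of spectral operators. They split off a smooth part built from spectral projections, and use derivative formulas and Steklov averaging. The theorem of Bolte, Daniilidis and Lewis [4] avoids matrix computations, but it covers only tame functions and does not give strong semismoothness.

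The aim of this paper is to prove the theorem of [15] without any of these tools. Given a symmetric matrix $X$ and a function $f$ with one-sided derivatives at its eigenvalues, we write
$$f=p+|u|-|v|+r,$$
where $p,u,v$ are polynomials, $u(X)=v(X)=0$, and $r$ vanishes to first order on the spectrum of $X$. Since $u(X)=0$, a difference quotient of $|u|$ at $X$ is simply the absolute value of the difference quotient of $u$. Taking absolute values does not increase distances, so the estimates needed for $|u|$ and $|v|$ reduce to estimates for polynomials.

Several ingredients are known. The symmetric embedding is the one used in [15]. Lemma 2.2(i) is the matrix case of an inequality of Kittaneh [11]; see also [2, Section VII.5]. Subtracting an interpolating polynomial is a standard device for smooth $f$; see [10, Section 6.6] and [3, proof of Thm. 3.1]. Sending the base point to the origin by a smooth map recalls the cone reduction of Bonnans and Shapiro [5]. What we believe to be new is the use of the terms $|u|-|v|$ and the resulting identity (9), which gives directional differentiability and semismoothness together.

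Section 2 treats symmetric matrices, and Section 3 deduces the theorem.

## 2 Basic Concepts and Estimates

### 2.1 Semismoothness

Let $\theta$ be a map between finite dimensional Euclidean spaces. It is *directionally differentiable* at $x$ if $\theta'(x;h):=\lim_{t\downarrow0}[\theta(x+th)-\theta(x)]/t$ exists for all $h$. It is *continuously differentiable* at $x$ if its Fréchet derivative $\theta'$ exists near $x$ and is continuous at $x$. (For continuity of $\theta'$ on a neighborhood, apply the results below at each nearby point.)

If $\theta$ is Lipschitz near $x$, Clarke's generalized Jacobian $\partial\theta(x)$ [8] is the convex hull of all limits of $\theta'(x^k)$, where $x^k\to x$ runs through points of differentiability. The following notion is that of Qi and Sun [12].

**Definition 2.1** *A map $\theta$ is semismooth at $x$ if it is Lipschitz near $x$, is directionally differentiable at $x$, and satisfies*
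$$\theta(x+h)-\theta(x)-Wh=o(\|h\|)\quad\text{as }h\to0,\ \text{uniformly in }W\in\partial\theta(x+h). \tag{3}$$
*If, in addition, the left side of (3) is $O(\|h\|^{1+\gamma})$, where $\gamma>0$, then $\theta$ is $\gamma$-order semismooth at $x$. The case $\gamma=1$ is called strong semismoothness.*

### 2.2 A Lipschitz inequality

**Lemma 2.2** *Let $X,Y\in\mathcal S^N$ have eigenvalues $\lambda_i$ and $\mu_j$, respectively, and let $\kappa\ge0$.*

(i) *If $|f(\lambda_i)-f(\mu_j)|\le\kappa|\lambda_i-\mu_j|$ for all $i,j$, then $\|f(X)-f(Y)\|\le\kappa\|X-Y\|$. In particular, $\big\||X|-|Y|\big\|\le\|X-Y\|$.*

(ii) *Each $\mu_j$ is within distance $\|X-Y\|$ of some $\lambda_i$.*

**Proof.** Let $(x_i)$ and $(y_j)$ be corresponding orthonormal bases of eigenvectors. Then
$$\|f(X)-f(Y)\|^2=\sum_{i,j}\big(x_i^T[f(X)-f(Y)]y_j\big)^2=\sum_{i,j}\big(f(\lambda_i)-f(\mu_j)\big)^2(x_i^Ty_j)^2 .$$
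Comparison with the same identity for $f(t)=t$ gives (i). For (ii), apply (i) to $f(t)=\min_i|t-\lambda_i|$, for which $\kappa=1$ and $f(X)=0$. Q.E.D.

### 2.3 Interpolation of a nonsmooth scalar function

Let $\Lambda\subset\Re$ be finite, and put $\Lambda_\delta:=\Lambda+[-\delta,\delta]$. Suppose that $f$ is directionally differentiable at each $\lambda\in\Lambda$. In one variable, this means that there are numbers $a_\lambda,b_\lambda$ with
$$f(\lambda+h)=f(\lambda)+a_\lambda h+b_\lambda|h|+o(|h|). \tag{4}$$
By Hermite interpolation, choose polynomials $p,u,v$ such that, for all $\lambda\in\Lambda$,
$$p(\lambda)=f(\lambda),\qquad u(\lambda)=v(\lambda)=0,$$
$$p'(\lambda)=a_\lambda,\qquad u'(\lambda)=\max\{b_\lambda,0\},\qquad v'(\lambda)=\max\{-b_\lambda,0\}.$$
If $f$ is differentiable at each point of $\Lambda$, then all $b_\lambda$ vanish and we take $u=v=0$. Define $r$ by
$$f=p+|u|-|v|+r. \tag{5}$$
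It follows from (4) that
$$r(\lambda)=0\quad\text{and}\quad r(\lambda+h)=o(|h|)\qquad\forall\,\lambda\in\Lambda. \tag{6}$$
Let $\omega(\delta)\in[0,\infty]$ be the least Lipschitz constant of $r$ on $\Lambda_\delta$.

**Lemma 2.3** *If $f$ is continuously differentiable at every point of $\Lambda$, or semismooth at every point of $\Lambda$, then $\omega(\delta)\to0$ as $\delta\downarrow0$. If $f$ is $\gamma$-order semismooth at every point of $\Lambda$, where $0<\gamma\le1$, then $\omega(\delta)=O(\delta^\gamma)$.*

**Proof.** The set $\Lambda_\delta$ is the union of the intervals $[\lambda-\delta,\lambda]$ and $[\lambda,\lambda+\delta]$. If $\delta$ is small and $s,t$ belong to two different such intervals, attached to $\lambda,\mu\in\Lambda$, then $|s-\lambda|+|t-\mu|\le|s-t|$. Since $r(\lambda)=r(\mu)=0$, it suffices to bound the Lipschitz constant on each interval separately.

Fix $\lambda$ and a sign, and put $\rho(h):=r(\lambda\pm h)$ for small $h\ge0$. In every case $\rho$ is Lipschitz, hence the integral of its derivative. We therefore only need to bound $\rho'(h)$ where it exists. In the continuously differentiable case, $r=f-p$ and $\rho'(h)\to\pm r'(\lambda)=0$.

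In the semismooth cases,
$$e(h):=h\rho'(h)-\rho(h)=o(h)\qquad\big(\text{respectively, }O(h^{1+\gamma})\big).$$
Indeed, the contribution of $f$ to $e$ has this size by (3). The function $p+|u|-|v|$ coincides with a polynomial on each side of $\lambda$ near $\lambda$, so it contributes $O(h^2)$. By (6),
$$\rho'(h)=\rho(h)/h+e(h)/h\to0 .$$
In the $\gamma$-order case, the function $\rho(h)/h$ is locally Lipschitz for $h>0$, tends to $0$ with $h$, and has derivative $e(h)/h^2=O(h^{\gamma-1})$ almost everywhere. Integration gives $\rho(h)/h=O(h^\gamma)$, and hence $\rho'(h)=O(h^\gamma)$. Q.E.D.

### 2.4 Functions of symmetric matrices

We include two linear maps in the next statement, so that no chain rule for generalized Jacobians will be needed.

**Proposition 2.4** *Let $f:\Re\to\Re$ and $F(Y):=f(Y)$ for $Y\in\mathcal S^N$. Let $\theta:=M\circ F\circ L$, where $L$ and $M$ are linear maps between finite dimensional Euclidean spaces, and let $X:=L(x)$. If $f$ has one of the following properties at every eigenvalue of $X$, then $\theta$ has that property at $x$:*

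(a) *continuity;*

(b) *local Lipschitz continuity;*

(c) *differentiability;*

(d) *continuous differentiability;*

(e) *directional differentiability;*

(f) *semismoothness;*

(g) *$\gamma$-order semismoothness, where $0<\gamma\le1$.*

**Proof.** Composition with linear maps preserves (a)–(e), so in these cases we only consider $F$ at $X$. Let $\Lambda$ be the spectrum of $X$. By Lemma 2.2(ii), the spectrum of $Y$ lies in $\Lambda_\delta$ whenever $\|Y-X\|\le\delta$.

(a) After subtracting a polynomial, we may assume that $f=0$ on $\Lambda$. Then $\|f(Y)\|\le\sqrt N\sup_{\Lambda_\delta}|f|$ for $\|Y-X\|\le\delta$, and this bound tends to $0$ with $\delta$.

(b) For small $\delta$, the set $\Lambda_\delta$ consists of finitely many disjoint compact intervals, on each of which $f$ is Lipschitz. Thus $f$ is Lipschitz on $\Lambda_\delta$, and Lemma 2.2(i) applies.

In the remaining cases, the decomposition (5) is available. From (6) and Lemma 2.2 we obtain
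$$r(X)=0,\qquad r(X+H)=o(\|H\|), \tag{7}$$
and, whenever $\omega(\delta)$ is finite,
$$\|r(Y)-r(Z)\|\le\omega(\delta)\|Y-Z\|\quad\text{for }\ \|Y-X\|\le\delta,\ \|Z-X\|\le\delta. \tag{8}$$

(c) Here $f=p+r$. The map $P(Y):=p(Y)$ is polynomial in the entries of $Y$, and (7) shows that $F'(X)$ exists and equals $P'(X)$.

(d) By (c), $F$ is differentiable at all $Y$ near $X$. By (8), the operator norm of $F'(Y)-P'(Y)$ is at most $\omega(\delta)$ when $\|Y-X\|<\delta$. Lemma 2.3 now gives $F'(Y)\to P'(X)=F'(X)$ as $Y\to X$.

(e) Fix $H\in\mathcal S^N$. For a scalar function $\varphi$ and $t>0$, write
$$D_\varphi(t):=\frac{\varphi(X+tH)-\varphi(X)}{t}.$$
Because $u(X)=v(X)=0$ and the absolute value is positively homogeneous, (5) gives
$$D_f(t)=D_p(t)+|D_u(t)|-|D_v(t)|+D_r(t). \tag{9}$$
For a polynomial $q$, expanding the powers of $X+tH$ gives a finite sum
$$D_q(t)=q_1(H)+t\,q_2(H)+t^2q_3(H)+\cdots,\qquad q_k(H)=O(\|H\|^k). \tag{10}$$
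Hence the first three terms on the right of (9) converge as $t\downarrow0$, the absolute value being continuous. The last term tends to $0$ by (7).

(f), (g) In view of (b) and (e), only the estimate in Definition 2.1 remains. Let $\delta\le1$ be small, $\|H\|\le\delta$ and $0<t<1$. The term $q_1(H)$ in (10) does not depend on $t$, so
$$\|D_q(1)-D_q(t)\|\le C(1-t)\delta^2\qquad\text{for }q=p,u,v,$$
with $C$ independent of $H,t,\delta$. By Lemma 2.2(i), the same bound holds with $|D_u|$ or $|D_v|$ in place of $D_q$. Next,
$$D_r(1)-D_r(t)=\big[r(X+H)-r(X+tH)\big]-(1-t)D_r(t),$$
and by (8) each of the two terms on the right has norm at most $(1-t)\delta\omega(\delta)$. Thus (9) yields
$$\frac{\|D_f(1)-D_f(t)\|}{1-t}\le\eta(\delta):=3C\delta^2+2\delta\,\omega(\delta). \tag{11}$$

Let $c>0$ bound the operator norms of $L$ and $M$. Suppose that $c\|h\|<\delta$ and that $\theta$ is differentiable at $x+h$. With $H:=L(h)$, we have
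$$M(D_f(t))=\frac{\theta(x+th)-\theta(x)}{t}.$$
The derivative of this function at $t=1$ is $\theta'(x+h)h-\theta(x+h)+\theta(x)$. Letting $t\uparrow1$ in (11), we obtain
$$\|\theta(x+h)-\theta(x)-Wh\|\le c\,\eta(\delta) \tag{12}$$
for $W=\theta'(x+h)$. As in [14, Thm. 3.7], we now take limits and convex combinations. Since $\theta$ is continuous near $x$ and the condition $c\|h\|<\delta$ is open, both operations preserve (12). So (12) holds for all $h$ with $c\|h\|<\delta$ and all $W\in\partial\theta(x+h)$.

Finally, for small $h\ne0$ take $\delta=2c\|h\|$. By Lemma 2.3, $\eta(\delta)$ is $o(\|h\|)$ in case (f) and $O(\|h\|^{1+\gamma})$ in case (g). Q.E.D.

## 3 Functions of Nonsymmetric Matrices

Let $g$ be even, let $G$ be given by (1), and put $F(Y):=g(Y)$ for $Y\in\mathcal S^{n+m}$. Following [15], let $\pi(Y)$ be the leading $n\times n$ block of $Y$, and for $B\in\mathcal M_{n,m}$ set
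$$\Xi(B):=\begin{bmatrix}0&B\\B^T&0\end{bmatrix},\qquad\text{so that}\qquad \Xi(B)^2=\begin{bmatrix}BB^T&0\\0&B^TB\end{bmatrix}.$$
The second formula shows that every nonzero eigenvalue of $\Xi(B)$ is, up to sign, a singular value of $B$. Since $g(\Xi(B))=\bar g(\Xi(B)^2)$, it also shows that
$$G=\pi\circ F\circ\Xi. \tag{13}$$

We can now prove the main theorem. Its parts are numbered as in [15, Thm. 3.4].

**Theorem 3.1** *Suppose that $g:\Re\to\Re$ is even and that $A\in\mathcal M_{n,m}$ has singular values $\sigma_1\ge\dots\ge\sigma_n$.*

(i) *Continuity of $G$ at $A$ is equivalent to continuity of $g$ at all the $\sigma_i$.*

(ii) *If $g$ is differentiable at all the $\sigma_i$, then so is $G$ at $A$.*

(iii) *If $g$ is continuously differentiable at all the $\sigma_i$, then so is $G$ at $A$.*

(iv) *If $g$ is Lipschitz near all the $\sigma_i$, then so is $G$ near $A$.*

(v) *If $\kappa$ is a Lipschitz constant for $g$ on $\Re$, then $\sqrt2\,\kappa$ is one for $G$ on $\mathcal M_{n,m}$.*

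(vi) *If $g$ is directionally differentiable at all the $\sigma_i$, then so is $G$ at $A$. If $g$ is directionally differentiable at $0$ as well, then*
$$G'(A;H)=\pi\big[F'(\Xi(A);\Xi(H))\big]\qquad\forall\,H\in\mathcal M_{n,m}. \tag{14}$$

(vii) *If $g$ is semismooth at all the $\sigma_i$, then so is $G$ at $A$.*

(viii) *If $g$ is $\gamma$-order semismooth at all the $\sigma_i$, where $0<\gamma<\infty$, then $G$ is $\min\{1,\gamma\}$-order semismooth at $A$.*

This statement contains the one in [15]. There, parts (ii)–(iv) and (vi)–(viii) also impose the hypothesis on $g$ at $0$. Parts (ii)–(iv) alternatively impose it on $\bar g$ at all the $\sigma_i^2$, which implies our hypothesis because $g(t)=\bar g(t^2)$.

**Proof.** Suppose that $g$ has one of the properties (a)–(g) of Proposition 2.4 at all the $\sigma_i$. Being even, it has the property at all the $-\sigma_i$.

We may assume that it also has the property at $0$. This is automatic if $\sigma_n=0$. If $\sigma_n>0$, redefine $g$ to be zero on $(-\sigma_n/2,\sigma_n/2)$. This does not change $G(B)$ for $B$ near $A$, because the eigenvalues of $BB^T$ then exceed $\sigma_n^2/4$ by Lemma 2.2(ii).

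Now $g$ has the property at every eigenvalue of $\Xi(A)$. By (13) and Proposition 2.4, $G$ has it at $A$. This proves (ii)–(iv), (vii), the first assertion of (vi), and one direction of (i). It also proves (viii), since $\gamma$-order semismoothness implies $\min\{1,\gamma\}$-order semismoothness.

Under the hypotheses for (14), no redefinition of $g$ is needed. Proposition 2.4(e) shows that $F$ is directionally differentiable at $\Xi(A)$, and (14) follows from (13) because $\pi$ and $\Xi$ are linear.

For the other direction of (i), take unit vectors $y,z$ with $Az=\sigma_iy$ and $A^Ty=\sigma_iz$, and put $A_t:=A+tyz^T$. Then $A_tA_t^Ty=(\sigma_i+t)^2y$, so $y^TG(A_t)y=g(\sigma_i+t)$. Hence continuity of $G$ at $A$ forces continuity of $g$ at $\sigma_i$.

Part (v) follows from (13) and Lemma 2.2(i): for all $A,B\in\mathcal M_{n,m}$,
$$\|G(A)-G(B)\|\le\|g(\Xi(A))-g(\Xi(B))\|\le\kappa\|\Xi(A-B)\|=\sqrt2\,\kappa\|A-B\|.$$
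Q.E.D.

For $g(t)=|t|$, part (v) is the inequality of Araki and Yamagami [1]. The same choice of $g$ recovers [15, Cor. 3.5].

**Corollary 3.2** *The Fischer-Burmeister function $\Phi$ in (2) is strongly semismooth everywhere and has Lipschitz constant $2\sqrt2$. It is continuously differentiable wherever $[X\ \ Y]$ has rank $n$.*

**Proof.** The function $g(t)=|t|$ is strongly semismooth, has Lipschitz constant $1$, and is smooth away from $0$. We have $\Phi(X,Y)=X+Y-G([X\ \ Y])$. The linear term $X+Y$ has Lipschitz constant $\sqrt2$ and contributes nothing to (3). Strong semismoothness follows from Proposition 2.4(g) with $L(X,Y)=\Xi([X\ \ Y])$ and $M=-\pi$. The other claims follow from parts (v) and (iii) of Theorem 3.1. Q.E.D.

## 4 Conclusions

We proved all eight parts of the theorem of Sun and Sun using only the spectral theorem, Hermite interpolation and calculus for Lipschitz functions of one variable. The required facts about functions of symmetric matrices were proved along the way. The eigenvectors of two matrices are compared only once, in the exact identity behind Lemma 2.2, and repeated eigenvalues need no separate treatment. Directional differentiability and semismoothness both come from identity (9), the first by letting $t\downarrow0$ and the second by letting $t\uparrow1$.
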